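# A Short Proof of a Corrected Convergence Theorem for Federated Learning under Local Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

A difficulty in analyzing personalized federated learning is that aggregation may undo the progress a client makes on its own data. Liu et al. (ICCV 2025) state a per-client convergence bound for their method FedSimSup, assuming smooth, lower-bounded losses with bounded gradients and unbiased gradient estimates of bounded variance. That bound is false as printed: its leading constants are too small, and its right-hand side can be negative. We give a short, self-contained proof of a corrected bound under the same assumptions, learning rates and hyperparameters. The proof uses one displacement estimate and one descent estimate. It also shows that, for any fixed initialization, the expected squared gradient norm averaged over $T$ rounds is $O(T^{-1/2}+T^{2\gamma-1})$, where $\gamma\in(0,1/2)$ is the aggregation exponent.

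## 1. Introduction

Personalized federated learning (pFL) trains a separate model for each client while letting clients learn from one another. In FedSimSup [1], a selected client trains a private supervisor and then an inter-learning model. The inter-learning model of an idle client is moved toward those just trained. This move ignores the idle client's loss, so a convergence proof must bound the harm it can do.

The main theorem of [1] offers such a bound, but **it cannot be proved as printed, because it is false** (Sec. 5.1). We therefore prove a corrected statement for the same algorithm, assumptions and weighted gradient measure, taken in expectation. The contributions are as follows.

- We prove an explicit bound for every client and every $T$. Averaging never takes models out of a ball containing them, and a loss with bounded gradient is Lipschitz. Aggregation therefore costs at most the gradient bound times the distance moved. This needs no second-order expansion of the aggregation step, and the last group of terms in the printed bound does not arise.
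- A few more lines give the rate $O(T^{-1/2}+T^{2\gamma-1})$, with no logarithm and no common initialization. This is the order of the positive terms of the printed bound.
- We give examples that refute the printed bound. They also show that our two $T^{-1/2}$ constants are asymptotically optimal, and that the rate is optimal in the worst case over the clients' losses.

## 2. Related Work

The closest work is that of Liu et al. [1], to whom the algorithm, the assumptions and the shape of the bound are due. We know of no other analysis of FedSimSup. We did not have access to the proof in their supplement, so our comparisons are with their statement. Its form suggests that they also bound the distance between models linearly in time, and we claim no novelty for that idea.

The other ingredients are classical. First, *descent and telescoping* for nonconvex stochastic gradient descent (SGD) follows Ghadimi and Lan [2]. Second, *bounding local drift* through a gradient bound is standard for local SGD [3]. Third, *alternating updates* of personal and shared parameters were analyzed by Pillutla et al. [4] under blockwise smoothness. Fourth, *per-client analyses* that separate training from aggregation appear in FedProto [5] and FedSSA [6]. Finally, our treatment of late rounds follows work on *gradient methods with errors* [7, 8]. Ajalloeian and Stich [8] also use the Huber loss as a counterexample.

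## 3. Method

### 3.1. Problem Formulation

There are $n$ clients. Client $i$ has $m_i$ samples and a loss $f_i(s,\theta)$, where $s$ is the supervisor and $\theta$ is the inter-learning model. Its state at the start of round $t=0,\dots,T-1$ is $z_i^t=(s_i^t,\theta_i^t)$.

The initial states are deterministic. Let the models $\theta_1^0,\dots,\theta_n^0$ lie in a ball with center $c$ and radius $D$, so that $D=0$ for a common initialization. The quantity to be bounded is

$$
\mathcal G_i=\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla_s f_i(z_i^t)\|^2+2\|\nabla_\theta f_i(z_i^t)\|^2\Big].
$$

### 3.2. FedSimSup Algorithm

In round $t$ the server draws a uniformly random set $\mathcal N(t)$ of $K=rn\ge1$ clients. These sets are independent of one another and of the samples used by SGD.

**Local Update.** A client in $\mathcal N(t)$ takes $\tau_s$ SGD steps of size $\eta_s$ in $s$, followed by $\tau_\theta$ steps of size $\eta_\theta$ in $\theta$. We call these the two *phases*. The result is $z_i^{t+1}$.

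**Server Update.** A client outside $\mathcal N(t)$ keeps its supervisor and receives

$$
\theta_i^{t+1}=(1-\alpha_i^t)\theta_i^t+\alpha_i^t\sum_{j\in\mathcal N(t)}w_{ij}^t\theta_j^{t+1}. \tag{1}
$$

The normalized similarity scores $w_{ij}^t$ are nonnegative, sum to one and are determined by $\mathcal N(t)$. The mixing weight is $\alpha_i^t=\lambda_i^t\beta_t$, where $\beta_0=1$ and

$$
\lambda_i^t=\frac{\sum_{j\in\mathcal N(t)}m_j}{\sum_{j\in\mathcal N(t)}m_j+Km_i},\qquad
\beta_t=\min\Big\{1,\frac{M^2}{t^2}\Big\},\qquad M=CT^\gamma .
$$

Let $\lambda_i\in(0,1)$ be the largest possible value of $\lambda_i^t$. The upper bounds below use only $0\le\alpha_i^t\le\lambda_i\beta_t$, so they also hold if the counter in $\beta_t$ starts from one.

## 4. Convergence Analysis of FedSimSup

### 4.1. Assumptions

These are the assumptions of [1]. They apply to every client $i$ and both blocks $b\in\{s,\theta\}$.

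**Assumption 1** (Bounded Loss). $f_i>F^*$ everywhere.

**Assumption 2** (Smoothness). $\nabla_b f_i$ is $L$-Lipschitz in each of $s$ and $\theta$.

**Assumption 3** (Bounded Gradient). $\|\nabla_b f_i\|\le G$ everywhere.

**Assumption 4** (Unbiasedness). Given the past, the gradient estimate $\hat g$ drawn at a point $z$ has mean $\nabla_b f_i(z)$.

**Assumption 5** (Bounded Variance). Given the past, $\mathbb E\|\hat g-\nabla_b f_i(z)\|^2\le\sigma^2$.

### 4.2. Main Theorem

Write

$$
\Delta_i=f_i(z_i^0)-F^*,\qquad \bar\tau=\frac{2}{1/\tau_s+1/\tau_\theta},\qquad v=\frac{\sigma}{\sqrt{\bar\tau}},\qquad h=\frac{\eta}{L\sqrt T}.
$$

Sec. 7 contains the complete proof of the following theorem.

**Theorem 1** (Convergence of FedSimSup, corrected). *Let Assumptions 1 to 5 hold. Let $\eta_s=h/\tau_s$ and $\eta_\theta=h/\tau_\theta$ with $0<\eta<1$, and let $\gamma\in(0,1/2)$ and $C>0$. The following hold for every client $i$ and every $T\ge1$.*

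*(a) For every $\kappa\in(0,1)$,*

$$
\mathcal G_i\le\frac{2}{1-\kappa}\left[\frac{L\Delta_i}{r\eta\sqrt T}+\frac{11\eta^2(G+v)^2}{\kappa T}+\frac{\eta\sigma^2}{\bar\tau\sqrt T}+\frac{(1-r)\lambda_i}{r}\,\mathcal E\right], \tag{2}
$$

*where*

$$
\mathcal E=3G^2C^2T^{2\gamma-1}(1+\ln T)+\frac{4CT^\gamma+2}{T}\Big(G^2+v^2+\frac{GD}{h}\Big).
$$

*(b) With an implied constant depending only on $L,G,\sigma,\eta,r,\Delta_i$ and $D$,*

$$
\mathcal G_i=O\big(T^{-1/2}+C^2T^{2\gamma-1}\big).
$$

For comparison, the right-hand side printed in [1, Eq. (18)] is

$$
\begin{aligned}
&\frac{L\Delta_i}{2r\eta\sqrt T}+\frac{3\eta^2G^2}{2T}+\frac{\eta\sigma^2}{\bar\tau\sqrt T}\\
&+\frac{(1-r)\lambda_iG^2}{2r}\Big(C^2T^{2\gamma-1}\big[1+2\ln C-(1-2\gamma)\ln T\big]+3CT^{\gamma-1}+T^{-1}-C^2T^{2\gamma-2}\Big)\\
&+\frac{(1-r)\lambda_i^2\eta^2G^2}{2rL}\Big(3CT^{3\gamma-3/2}+9C^2T^{2\gamma-3/2}+3CT^{\gamma-3/2}-3C^4T^{4\gamma-9/2}\Big).
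\end{aligned}\tag{3}
$$

Take $\kappa=1/2$. The first three terms of (2) then sum to at most an absolute constant times the first line of (3). The aggregation term keeps the factor $(1-r)\lambda_i/r$ and the powers $C^2T^{2\gamma-1}$, $CT^{\gamma-1}$ and $T^{-1}$. The square bracket of (3) is replaced by a multiple of $1+\ln T$, the other negative terms are dropped, and the third line is absent.

Two contributions to $\mathcal E$ have no counterpart in (3). The one with $v^2$ arises because Assumption 3 bounds only true gradients, and it is $o(T^{-1/2})$. The one with $D$ vanishes for a common initialization, and some dependence on $D$ is necessary.

## 5. Examples

Let $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. In the constructions below, $\theta$ is a scalar, the losses do not depend on $s$, $L=G=\tau_\theta=1$, and $F^*$ is any negative number. The two-client examples have $K=1$, $m_1=m_2$ and exact gradients, so $\alpha_i^t=\beta_t/2$.

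### 5.1. Failure of the Printed Bound

The inequality in [1] is printed without an expectation. We refute the weaker claim that (3) bounds the expectation $\mathcal G_i$.

**Sign.** Fix any instance with $r<1$ and $1/4\le\gamma<1/2$. This range includes the value $\gamma=3/7$ preferred in [1]. Expression (3) is a negative multiple of $T^{2\gamma-1}\ln T$ plus $O(T^{2\gamma-1})$. It is therefore negative for large $T$, whereas $\mathcal G_i\ge0$.

**Leading constants.** Take one client with loss $H(\theta)$, initial model $x\in[0,1]$ and symmetric gradient noise $\pm\sigma$, where $\sigma\le1$. The iterates $\theta^{t+1}=(1-h)\theta^t\pm h\sigma$ stay in $[-1,1]$. Their second moments satisfy $u_{t+1}=(1-h)^2u_t+h^2\sigma^2$. Hence

$$
h(2-h)\sum_{t<T}u_t=x^2+\eta^2\sigma^2-u_T,\qquad u_T\le(1-h)^{2T}+h\to0,
$$

and so $\sqrt T\,\mathcal G_1\to x^2/\eta+\eta\sigma^2$. Suppose that a bound valid for $r=1$ has the form

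$$
c_1\frac{L\Delta_i}{\eta\sqrt T}+c_2\frac{\eta\sigma^2}{\bar\tau\sqrt T}+o(T^{-1/2})
$$

with absolute constants $c_1,c_2$. Let $F^*\uparrow0$, so that $\Delta_1\to x^2/2$. Taking $x=1$ and $\sigma\to0$ forces $c_1\ge2$. Taking $x=0$ and $\tau_s\to\infty$ forces $c_2\ge2$.

The printed constants are $1/2$ and $1$. Eq. (2) with $\kappa=T^{-1/4}$ attains $c_1=c_2=2$.

**Initialization.** Take $f_1=H(\theta)$, $f_2=0$, $\theta_1^0=0$ and $\theta_2^0=2D$ with $D\ge T+1$. With probability $1/2$, client 1 is idle in round 0 and moves to $D$. Both models then stay above $1$, so $\mathcal G_1\ge1-1/T$. Thus no bound tending to zero can ignore the initial distance between clients.

### 5.2. Tightness of the Rate

The one-client example shows that the order in Theorem 1(b) is attained for $\gamma\le1/4$. For $\gamma>1/4$, start two clients at $0$ with

$$
f_1=H(\theta)/2,\qquad f_2=H(\theta-T-1).
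$$

The loss $f_2$ depends on $T$, but the parameters in the bound for client 1 do not. Since $|\theta_j^t|\le ht\le T$, client 2 always sees the gradient $-1$.

Put $S_t=\theta_1^t+\theta_2^t$, $Y_t=\theta_2^t-\theta_1^t$ and $\alpha_t=\beta_t/2$. Considering the two choices of $\mathcal N(t)$ gives

$$
\mathbb E[S_{t+1}-S_t\mid\text{past}]=\frac h2(1+\alpha_t)\big(1-f_1'(\theta_1^t)\big)\ge\frac h4,
\qquad Y_{t+1}\le(1-\alpha_t)(Y_t+h).
$$

Thus $\mathbb ES_t\ge ht/4$. As $\alpha_t$ is nonincreasing, induction gives $Y_t\le h/\alpha_t$.

Let $\max\{M,32/h\}\le t\le M^2/16$. Then $Y_t\le ht/8$, so

$$
ht/16\le\mathbb E\theta_1^t\le1+ht\,\mathbb P(\theta_1^t\ge1).
$$

Hence $f_1'(\theta_1^t)=1/2$ with probability at least $1/32$. As $T\to\infty$ there are $(1-o(1))M^2/16$ such rounds, and therefore $\mathcal G_1\ge(1-o(1))\,C^2T^{2\gamma-1}/1024$.

## 6. Conclusion

The printed bound for FedSimSup is false, but under the original assumptions every client converges, in the sense of $\mathcal G_i$, at the rate $O(T^{-1/2}+T^{2\gamma-1})$. The proof uses the similarity scores only as the weights of a convex combination.

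## 7. Appendix: Proof of Theorem 1

Put $\epsilon=Lh=\eta/\sqrt T<1$ and $v_b=\sigma/\sqrt{\tau_b}$. Then $v_s^2+v_\theta^2=2v^2$, and so $v_s+v_\theta\le2v$. Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$ and $f=f_i$.

### 7.1. Two Lemmas

**Lemma 1** (Displacement). *Every iterate of a phase in block $b$ is within $L^2$ distance $h(G+v_b)$ of the start of that phase. Moreover, conditionally on all the sets $\mathcal N(0),\dots,\mathcal N(T-1)$, for all $j$ and $t$,*

$$
\|s_j^t-s_j^0\|_{L^2}\le h(tG+\sqrt t\,v_s),\qquad
\|\theta_j^t-c\|_{L^2}\le R_t:=D+h(tG+\sqrt t\,v_\theta).
$$

*Proof.* Consider an SGD step $x^+=x-a\hat g$ and a point $y$ determined before it. Suppose $\|x-y\|_{L^2}\le P+\sqrt Q$ with $P,Q\ge0$. The noise has conditional mean zero, so

$$
\|x^+-y\|_{L^2}^2\le\big(P+aG+\sqrt Q\big)^2+a^2\sigma^2\le\Big(P+aG+\sqrt{Q+a^2\sigma^2}\Big)^2.
$$

With $a=h/\tau_b$, a phase or any part of it therefore adds at most $hG$ to $P$ and $h^2v_b^2$ to $Q$. This proves the first two claims.

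For the third, induct on $t$ with $y=c$. The selected clients end round $t$ within $R_{t+1}$ of $c$. So do the idle clients, because (1) is a convex combination whose weights are fixed by the conditioning. ∎

**Lemma 2** (Descent). *If a local update started at a fixed point $z$ returns $z^+$, then for every $\kappa\in(0,1)$,*

$$
\mathbb Ef(z^+)-f(z)\le-(1-\kappa)h\|\nabla f(z)\|^2+hA,\qquad
A:=\epsilon v^2+\frac{11\epsilon^2(G+v)^2}{\kappa}.
$$

*Proof.* Consider a step of size $a=h/\tau_b$ in either block $b$. Let $p$ be the true block gradient where the step is taken, and let $g=\nabla_bf(z)$. By smoothness, the expected change of $f$ in this step is at most

$$
-a\,\mathbb E\|p\|^2+\frac{La^2}{2}\big(\mathbb E\|p\|^2+\sigma^2\big)
\le a\Big[-\Big(1-\frac\epsilon2\Big)\mathbb E\|p\|^2+\frac{\epsilon v_b^2}{2}\Big].
$$

Lemma 1 and Assumption 2 give $\mathbb E\|p-g\|\le2\epsilon(G+v)$. Using $\|p\|^2\ge\|g\|^2-2\|g\|\|p-g\|$, then $\|g\|\le G$, and then Young's inequality, we get

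$$
\Big(1-\frac\epsilon2\Big)\mathbb E\|p\|^2
\ge\|g\|^2-\frac92\epsilon(G+v)\|g\|
\ge(1-\kappa)\|g\|^2-\frac{81\epsilon^2(G+v)^2}{16\kappa}.
$$

Sum over all steps. The step sizes total $h$ in each block, and $81/8<11$. ∎

### 7.2. Proof of Part (a)

Let $F_t=\mathbb Ef(z_i^t)-F^*\ge0$ and $X_t=\mathbb E\|\nabla f(z_i^t)\|^2$, so that $\mathcal G_i\le\frac2T\sum_{t<T}X_t$. Let $J_t$ be the expected change of $f$ in round $t$ given that client $i$ is idle, with $J_t=0$ if $r=1$. Since $\mathcal N(t)$ is independent of $z_i^t$, Lemma 2 gives

$$
(1-\kappa)X_t\le\frac{F_t-F_{t+1}}{rh}+A+\frac{1-r}{rh}J_t. \tag{4}
$$

Given that client $i$ is idle, (1) and Lemma 1 show that its model moves an $L^2$ distance of at most

$$
\delta_t:=\lambda_i\beta_t(R_t+R_{t+1}).
$$

The loss is $G$-Lipschitz in $\theta$, and $2G\sqrt t\,v_\theta\le tG^2+2v^2$. Therefore

$$
J_t\le G\delta_t\le\lambda_ih\,\beta_t\Big[3tG^2+2\Big(G^2+v^2+\frac{GD}h\Big)\Big].
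$$

We also have

$$
\sum_{t<T}t\beta_t\le\sum_{t=1}^{T}\frac{M^2}{t}\le M^2(1+\ln T),\qquad
\sum_{t<T}\beta_t\le1+\int_0^\infty\min\Big\{1,\frac{M^2}{u^2}\Big\}\,du=2M+1.
$$

Hence $\frac1T\sum_{t<T}J_t\le\lambda_ih\mathcal E$. Averaging (4) over $t$ and using $F_0-F_T\le\Delta_i$ gives (2). ∎

### 7.3. Proof of Part (b)

Put $m=\lceil M^2+\sqrt T\rceil$. It suffices to show that $\sum_{t<T}X_t=O(m)$. The rounds $t<m$ contribute at most $2G^2m$, so assume $m<T$ and consider the rest.

Smoothness, Cauchy–Schwarz and Young's inequality give, since $Lrh<1$,

$$
J_t\le\sqrt{X_t}\,\delta_t+\frac L2\delta_t^2\le\frac{rh}4X_t+\frac{2\delta_t^2}{rh}.
$$

Insert this in (4) with $\kappa=1/2$ and sum from $m$:

$$
\frac14\sum_{t=m}^{T-1}X_t\le\frac{F_m}{rh}+TA+\frac{2}{r^2h^2}\sum_{t=m}^{T-1}\delta_t^2 .
$$

Since $hm\ge\eta/L$, both $\Delta_i$ and $D$ are $O(hm)$. Each of the three terms on the right is $O(m)$:

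- By Lemma 1, each block has moved $O(hm)$ in expectation by round $m$. As $f$ is $G$-Lipschitz in each block, $F_m=O(hm)$.
- By the definition of $A$, we have $TA=O(\sqrt T)=O(m)$.
- For $t\ge m$ we have $R_{t+1}=O(ht)$, so $\delta_t=O(hM^2/t)$. The last term is therefore $O(M^4/m)=O(m)$.

This completes the proof. ∎
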